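# Skew-symmetrically perturbed gradient flow: a corrected convergence theorem with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding a skew-symmetric drift is a classical way to speed up sampling, and Futami et al. (2021) brought it to strongly convex optimization. Their main theorem asserts that the perturbed gradient flow satisfies $\|x(t)-x^*\|\le e^{-m't}\|x_0-x^*\|$, where $m'$ is the infimum of the real parts of the eigenvalues of the perturbed Hessian. This statement is false, so it cannot be proved at full strength. In this work, we give a short proof of a corrected theorem with a weaker hypothesis, an exponent at least $m'$, and an explicit prefactor. Counterexamples show that the prefactor cannot be replaced by a constant in general. The companion theorem on the Euler-leapfrog discretization is also false. We identify that scheme as a momentum method and prove an accelerated rate under different conditions on its hyper-parameters.

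**Keywords:** Convex optimization, skew-symmetric matrices, gradient flow, counterexample

## 1. INTRODUCTION

Ideas often pass between sampling and optimization through continuous dynamics. One example is the skew-symmetric perturbation, which preserves the equilibrium of a diffusion and can enlarge its spectral gap (Hwang et al., 1993; Lelièvre et al., 2013). Futami et al. (2021) applied it to the gradient flow of a strongly convex function. Their Proposition 4, which they call their first main theorem, bounds the flow through the eigenvalues of the perturbed Hessian. Their Proposition 6 is its counterpart for the Euler-leapfrog (ELF) discretization.

An attempt to simplify the proof of the main theorem meets two obstacles. First, the eigenvalues of a non-normal matrix do not control the Euclidean norm at short times. Second, when the Hessian varies along a trajectory, its pointwise eigenvalues need not control the decay even over long time intervals. Both obstacles produce counterexamples. **We therefore do not prove the theorem as published. We disprove it and prove a corrected version.**

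First, we show that the claimed exponent survives if a prefactor is allowed (Proposition 2). The proof consists of one diagonalization, at the minimizer, and two scalar differential inequalities. We also show that the prefactor must be allowed to depend on the initial point and, for general $C^2$ objectives, on time (Proposition 4).

Second, we show that the ELF method can diverge under its published conditions, and we give conditions under which it converges at an accelerated rate (Proposition 3). No result of Futami et al. (2021) is used in our proofs.

## 2. PRELIMINARIES

This section fixes the notation and recalls the statements under study.

### 2.1. Strongly convex functions

Let $F:\mathbb R^d\to\mathbb R$ be $C^2$, and suppose that $H(x)=\nabla^2F(x)$ satisfies $mI\preceq H(x)\preceq MI$ with $m>0$. After translations, the minimizer is $x^*=0$ and $F(0)=0$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$ and for the induced matrix norm. Taylor's formula gives

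$$\frac m2\|y-x\|^2\le F(y)-F(x)-\nabla F(x)^\top(y-x)\le\frac M2\|y-x\|^2. \tag{1}$$

Taking $x=0$, and then $y=0$, yields

$$\frac m2\|x\|^2\le F(x)\le\frac M2\|x\|^2,\qquad 2mF(x)\le\|\nabla F(x)\|^2. \tag{2}$$

Put $H_*=H(0)$ and $\omega(r)=\max_{\|x\|\le r}\|H(x)-H_*\|$. The function $\omega$ is nondecreasing, is at most $M$, and tends to $0$ as $r\to0$. Since $\nabla F(x)=\int_0^1H(\tau x)x\,d\tau$,

$$\|\nabla F(x)-H_*x\|\le\omega(\|x\|)\,\|x\|. \tag{3}$$

### 2.2. Perturbed gradient flow and its discretization

Let $J$ be a real matrix with $J^\top=-J$, let $\alpha\in\mathbb R$, and put $B=I+\alpha J$. The perturbed flow is

$$\dot x(t)=-B\nabla F(x(t)),\qquad x(0)=x_0. \tag{4}$$

Its vector field is globally Lipschitz, so the solution is unique and exists for all time. Let $\mu(x)$ be the smallest real part of an eigenvalue of $BH(x)$, and set $m'=\inf_x\mu(x)$ and $m_*=\mu(0)$. Futami et al. (2021, Proposition 4) assert that, if $BH(x)$ is diagonalizable for all $x$, then

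$$\|x(t)\|\le e^{-m't}\|x_0\|. \tag{5}$$

They normalize $\|J\|_F\le d$. Our positive results do not need this, and all our counterexamples use the admissible matrix

$$J_0=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

For a step size $\eta>0$ and a constant $c>0$, their ELF method is

$$u_k=x_k-\frac{\eta\alpha}{c}Jy_k,\qquad x_{k+1}=u_k-\eta\nabla F(u_k),\qquad y_{k+1}=\Big(1-\frac\eta c\Big)\big(y_k-\eta\alpha J\nabla F(u_k)\big). \tag{6}$$

Let $s_{\min}$ and $s_{\max}$ be the extreme singular values of $J$. Their Proposition 6 asserts in particular that $\|x_k\|\le e^{-2mk/(m+M)}\|x_0\|$ whenever

$$\eta=\frac2{m+M},\qquad m<c^{-1}\le M,\qquad \alpha^2<\frac{4c}{\eta^2Ms_{\max}^2}. \tag{7}$$

## 3. PROPOSED ANALYSIS

We begin with the perturbed Hessian, then treat the flow, and finally turn to the ELF method and its hyper-parameters.

### 3.1. Eigenvalues of the perturbed Hessian matrix

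**Improvement of the exponent:** The following known fact (Hwang et al., 1993; see also Lelièvre et al., 2013, Proposition 1) compares the exponents. It is needed only to interpret the main result.

**Proposition 1** *We have $m\le m'\le m_*$. Moreover, $m_*>\lambda_{\min}(H_*)$ unless some complex eigenvector of $H_*$ for $\lambda_{\min}(H_*)$ is also an eigenvector of $\alpha J$.*

**Proof** Let $H=H(x)$ and $BHv=\lambda v$ with $v\ne0$. Multiply by $(Hv)^\dagger$ and take real parts. The term containing $J$ is purely imaginary, so

$$\operatorname{Re}\lambda=\frac{v^\dagger H^2v}{v^\dagger Hv}\ge\lambda_{\min}(H)\ge m.$$

Equality in the first inequality forces $Hv=\lambda_{\min}(H)v$, and then $Bv$ is a multiple of $v$. Finally, $m'\le m_*$ by definition. ■

**Failure of the published bound:** Take the example in Appendix A of Futami et al. (2021), namely $F(x)=\frac12x^\top Hx$, $J=J_0$ and $\alpha=1$, with

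$$H=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad BH=\begin{pmatrix}3&3\\-1&1\end{pmatrix}.$$

The eigenvalues of $BH$ are $2\pm i\sqrt2$, so it is diagonalizable and $m'=2$. For $x_0=(1,-1)^\top$ we have $\dot x(0)=(0,2)^\top$, and hence

$$\frac{d}{dt}\log\|x(t)\|\Big|_{t=0}=\frac{x_0^\top\dot x(0)}{\|x_0\|^2}=-1>-2.$$

Thus Eq. (5) fails for all small $t>0$.

The same happens for every quadratic with $m'>\lambda_{\min}(H)$, that is, whenever the perturbation improves the exponent. Indeed, $Hx_0=\lambda_{\min}(H)x_0$ implies $x_0^\top BHx_0=\lambda_{\min}(H)\|x_0\|^2$.

The invalid step in the published proof is its Eq. (17). It treats $VD_2V^{-1}$ as skew-symmetric because $D_2$ is, although $V$ need not be orthogonal.

### 3.2. Continuous dynamics

We now state the corrected main theorem. It requires diagonalizability only at the minimizer.

**Proposition 2** *Suppose that $BH_*=V\Lambda V^{-1}$ with $\Lambda$ complex diagonal. Put $\Gamma=\|V\|\|V^{-1}\|$ and $R=\sqrt{M/m}\,\|x_0\|$. Then, for every $x_0$ and every $t\ge0$, the solution of Eq. (4) satisfies*

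$$\|x(t)\|\le C(t)\,e^{-m_*t}\|x_0\|\le C(t)\,e^{-m't}\|x_0\|,\qquad C(t)=\Gamma\exp\Big(\Gamma\|B\|\int_0^t\omega(Re^{-m\tau})\,d\tau\Big). \tag{8}$$

**Proof** By skew-symmetry and Eq. (2),

$$\frac{d}{dt}F(x(t))=-\|\nabla F(x(t))\|^2\le-2mF(x(t)).$$

So $F(x(t))\le e^{-2mt}F(x_0)$, and Eq. (2) gives $\|x(t)\|\le Re^{-mt}$. The vector $z=V^{-1}x$ satisfies

$$\dot z=-\Lambda z-V^{-1}B\big(\nabla F(x)-H_*x\big).$$

By Eq. (3), the last term has norm at most $\Gamma\|B\|\,\omega(Re^{-mt})\|z\|$. Since $\Lambda$ is diagonal, $\operatorname{Re}(z^\dagger\Lambda z)\ge m_*\|z\|^2$. Therefore

$$\frac{d}{dt}\|z\|^2\le2\big(-m_*+\Gamma\|B\|\,\omega(Re^{-mt})\big)\|z\|^2.$$

Integrate this inequality, and use $\|x(t)\|\le\|V\|\|z(t)\|$ and $\|z(0)\|\le\|V^{-1}\|\|x_0\|$. ■

The formula for $C(t)$ shows how much of Eq. (5) is recovered in each setting.

**General objectives:** The integrand in Eq. (8) tends to $0$, so $C(t)=e^{o(t)}$. With no assumption beyond those of the published theorem,

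$$\|x(t)\|\le e^{-(m'-o(1))t}\|x_0\|\qquad(t\to\infty).$$

The same holds with $m_*$ in place of $m'$. In particular, if $m_*>m'$, then Eq. (5) itself holds for all sufficiently large $t$.

**Quadratic objectives:** Here $\omega=0$, so Eq. (5) holds up to the factor $\Gamma$. The proof also shows that it holds exactly in the norm $\|V^{-1}\cdot\|$.

**Regular Hessians:** The substitution $r=Re^{-m\tau}$ gives

$$\sup_{t\ge0}C(t)=\Gamma\exp\Big(\frac{\Gamma\|B\|}{m}\int_0^R\frac{\omega(r)}r\,dr\Big).$$

This is finite if, for instance, $H$ is Hölder continuous at the minimizer. If $H$ is $L$-Lipschitz, then $\omega(r)\le\min\{M,Lr\}\le2MLr/(M+Lr)$, and so

$$\|x(t)\|\le\Gamma\,\big(1+LR/M\big)^{2\Gamma\|B\|M/m}\,e^{-m't}\|x_0\|\qquad\text{for all }t\ge0. \tag{9}$$

Section 5.1 shows that polynomial growth of this prefactor in $\|x_0\|$ is unavoidable. We do not claim that the degree is optimal.

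### 3.3. Discretization

**Momentum form:** Define

$$p_k=-\frac{\eta\alpha}{c}Jy_k,\qquad b=1-\frac\eta c,\qquad K=\frac{\eta\alpha^2}{c}J^\top J,\qquad g_k=\nabla F(u_k).$$

Because $J^2=-J^\top J$, Eq. (6) gives

$$u_k=x_k+p_k,\qquad x_{k+1}=u_k-\eta g_k,\qquad p_{k+1}=b\,(p_k-\eta Kg_k). \tag{10}$$

Thus $J$ enters the recursion only through $J^\top J$. If $K=I$, then $p_{k+1}=b(x_{k+1}-x_k)$, which is exactly the constant-momentum method of Nesterov (2004).

**Convergence:** The conditions in Eq. (7) do not ensure convergence, as Section 5.2 shows. The following conditions do.

**Proposition 3** *Let $0<\eta<c$ and $y_0=0$. Put $\theta=\eta/(2c-\eta)\in(0,1)$ and $Q=\theta I+(1-\theta)K$. If*

$$\frac{\theta^2}{\eta m}I\preceq Q\preceq(2-\eta M)I, \tag{11}$$

*then $\|x_k\|^2\le(1+M/m)(1-\theta)^k\|x_0\|^2$ for all $k\ge0$.*

**Proof** Let $N(w)=w^\top Q^{-1}w/(2\eta)$. By Eq. (11), $N(\theta u)\le\frac m2\|u\|^2$ for every $u$. Define

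$$w_k=\theta x_k+(1+\theta)p_k,\qquad v_k=\theta u_k+(1-\theta)p_k=(1-\theta)w_k+\theta(\theta u_k).$$

Since $(1+\theta)b=1-\theta$, Eq. (10) gives $w_{k+1}=v_k-\eta Qg_k$. Hence

$$N(w_{k+1})=N(v_k)-g_k^\top v_k+\frac\eta2g_k^\top Qg_k.$$

The three terms satisfy

$$\begin{aligned}
N(v_k)&\le(1-\theta)N(w_k)+\tfrac{\theta m}2\|u_k\|^2,\\
-g_k^\top v_k&\le-\theta\big(F(u_k)+\tfrac m2\|u_k\|^2\big)-(1-\theta)\big(F(u_k)-F(x_k)\big),\\
\tfrac\eta2g_k^\top Qg_k&\le\tfrac\eta2(2-\eta M)\|g_k\|^2\le F(u_k)-F(x_{k+1}).
\end{aligned}$$

The first line uses convexity of $N$. The second uses the lower bound in Eq. (1) at $x=u_k$, with $y=0$ and $y=x_k$. The third uses Eq. (11) and the upper bound in Eq. (1).

Adding them shows that $E_k=F(x_k)+N(w_k)$ satisfies $E_{k+1}\le(1-\theta)E_k$. Finally, $E_k\ge\frac m2\|x_k\|^2$ and $E_0=F(x_0)+N(\theta x_0)\le\frac{M+m}2\|x_0\|^2$. ■

### 3.4. Choosing hyper-parameters for the ELF method

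Suppose that $m<M$ and $\ker J=\{0\}$, the case in which Futami et al. (2021) claim acceleration. Choose

$$\eta=\frac1M,\qquad\theta=\frac{s_{\min}}{s_{\max}}\sqrt{\frac mM},\qquad c=\frac{\eta(1+\theta)}{2\theta},\qquad\alpha^2=\frac c{\eta s_{\max}^2}.$$

Then $(s_{\min}/s_{\max})^2I\preceq K\preceq Q\preceq I$, so Eq. (11) holds. With $y_0=0$, Proposition 3 gives

$$\|x_k\|\le\sqrt{1+M/m}\;\exp\Big(-\frac{s_{\min}}{2s_{\max}}\sqrt{\frac mM}\;k\Big)\|x_0\|.$$

For fixed $J$ and large $M/m$, this exponent exceeds that of gradient descent, which is of order $m/M$.

## 4. DISCUSSION AND RELATED WORK

This section records the origins of the ideas used in our arguments.

### 4.1. Relation to non-reversible sampling

The quadratic case of Proposition 2 is standard. Hwang et al. (1993) identified the optimal exponent for a linear drift. Lelièvre et al. (2013, Theorem 1) proved a bound with a prefactor for an optimal $J$, and their Section 1.2 explains that a better exponent comes with a constant larger than one. Our quadratic counterexample is an instance of that observation. Arnold and Signorello (2021) study how small the constant can be, using an adapted norm as we do.

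### 4.2. Relation to stability theory

The proof of Proposition 2 is the classical linearization argument with a decaying perturbation (Bellman, 1953), and we claim no novelty for the technique. It becomes global through the identity $dF/dt=-\|\nabla F\|^2$. Futami et al. (2021, Eq. (26)) record this identity but use it only to motivate their discretization. Applying it first removes the need for a real Jordan decomposition at each point between $x^*$ and $x(t)$.

It is also classical that the pointwise eigenvalues of a time-dependent system can misrepresent its decay (Markus and Yamabe, 1960; Josić and Rosenbaum, 2008). Proposition 4 realizes that rotating mechanism with the Hessian of a single strongly convex function. We know of no earlier such example for Eq. (4), and of no published correction to the two theorems.

### 4.3. Relation to momentum methods

The function $E_k$ is the usual potential for Nesterov's method (Wilson et al., 2016; Bansal and Gupta, 2017, Section 5.5). Our additions are the reduction to Eq. (10) and the weight $Q^{-1}$. The reduction offers a possible explanation for the speed-ups observed by Futami et al. (2021), whose experiments we do not dispute.

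## 5. COUNTEREXAMPLES

We now show that milder corrections of the two published theorems also fail.

### 5.1. Continuous dynamics

One might hope to repair Eq. (5) by inserting a constant. This is impossible beyond quadratics in general.

**Proposition 4** *Let $d=2$, $J=J_0$ and $\alpha=1/8$. There exist $\delta>0$ and $C^2$ functions $F_1,F_2$, minimized at $0$, for which $\frac12I\preceq H(x)\preceq\frac32I$, the matrix $BH(x)$ is diagonalizable for every $x$, and $m'=m_*=1$. For every $r_0>0$, there is an initial point with $\|x_0\|=r_0$ such that:*

*(a) for $F_1$, whose Hessian is Lipschitz, $\lim_{t\to\infty}e^{t}\|x(t)\|/\|x_0\|\ge(1+r_0)^{2\delta}$;*

*(b) for $F_2$, $\lim_{t\to\infty}e^t\|x(t)\|=\infty$.*

The proof is in Appendix A. By (a), no constant depending only on $F$, $J$ and $\alpha$ repairs Eq. (5). Since all norms on $\mathbb R^2$ are equivalent, no change of norm does either. By (b), even a constant depending on $x_0$ is insufficient under the published hypotheses.

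### 5.2. Euler-leapfrog discretization

Let $F(x)=\frac12x^\top\operatorname{diag}(m,M)x$ with $m<M$, and let $J=J_0$. Then $K=\beta I$ with $\beta=\eta\alpha^2/c$. In the coordinate with curvature $\lambda\in\{m,M\}$, Eq. (10) multiplies $(x,p)^\top$ by

$$\begin{pmatrix}1-\eta\lambda&1-\eta\lambda\\-b\beta\eta\lambda&b(1-\beta\eta\lambda)\end{pmatrix},$$

whose characteristic polynomial is $P_\lambda(\zeta)=(\zeta-1+\eta\lambda)(\zeta-b)+b\beta\eta\lambda\zeta$.

**Divergence:** Take $m=1$, $M=9$, $\eta=1/5$, $c=2/5$ and $\alpha=1$. Eq. (7) holds because $1<5/2\le9$ and $1<40/9$. Here $b=\beta=1/2$ and

$$P_9(\zeta)=\zeta^2+\tfrac34\zeta-\tfrac25,\qquad P_9(-1)=-\tfrac3{20}<0.$$

So one root is below $-1$ and the other is positive. Start from $x_0=(0,1)^\top$ and $y_0=0$. The second coordinate of $x_k$ begins with $1,-4/5$, so it has a nonzero component along the negative root. Hence $\|x_k\|\to\infty$.

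The published proof shows that the eigenvalues of the leapfrog matrix have modulus one. Its Eq. (166) then uses that the operator norm is one, which does not follow.

**Smaller perturbations:** Reducing $\alpha$ does not restore acceleration at $\eta=2/(m+M)$. Let $\rho=(M-m)/(M+m)$ be the contraction factor of gradient descent. If $b\beta\ne0$, then

$$P_m(\rho)=b\beta\eta m\rho\qquad\text{and}\qquad P_M(-\rho)=-b\beta\eta M\rho$$

have opposite signs. One is negative, so some root has modulus larger than $\rho$. If $b\beta=0$ and $y_0=0$, the method is gradient descent.

## 6. CONCLUSION

The main theorem of Futami et al. (2021) is false as stated, but its exponent is valid. The decay of $F$ and one diagonalization recover that exponent with an explicit prefactor, which cannot in general be replaced by a constant. The theorem on the ELF method is also false, although the method does accelerate once it is tuned as a momentum scheme. The best degree of the polynomial prefactor in Eq. (9) remains open.

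## Appendix A. Proof of Proposition 4

**Proof** We add a shallow spiral valley to $\frac12\|x\|^2$. Write $x=e^\sigma(\cos\varphi,\sin\varphi)^\top$ and $\psi=\varphi+\sigma/8$. Let $h:\mathbb R\to(0,1]$ be smooth, with

$$|h''|\le h'\le h,\qquad\lim_{\sigma\to-\infty}h(\sigma)=0. \tag{12}$$

For $0<\delta\le1/6$, define

$$G(x)=e^{2\sigma}h(\sigma)(3-4\cos2\psi),\qquad G(0)=0,\qquad F(x)=\tfrac12\|x\|^2+\delta G(x).$$

**Regularity:** The Cartesian derivatives are $e^{-\sigma}(\cos\varphi\,\partial_\sigma-\sin\varphi\,\partial_\varphi)$ and $e^{-\sigma}(\sin\varphi\,\partial_\sigma+\cos\varphi\,\partial_\varphi)$. By Eq. (12), each derivative of $G$ of order $j\le2$ is bounded by an absolute constant times $\|x\|^{2-j}h(\sigma)$. So $G$ is $C^2$, its gradient and Hessian vanish at $0$, and its Hessian is bounded by an absolute constant.

The eigenvalues $1\pm i/8$ of $B$ are not real. We may therefore fix $\delta$, independently of $h$, so small that for all $x$ we have $\frac12I\preceq H(x)\preceq\frac32I$ and $BH(x)$ has two non-real conjugate eigenvalues. In particular, $BH(x)$ is diagonalizable.

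**Eigenvalues:** Since $\operatorname{Tr}(JH)=0$, both eigenvalues have real part $\mu(x)=1+\frac\delta2\Delta G(x)$. From $\Delta=e^{-2\sigma}(\partial_\sigma^2+\partial_\varphi^2)$, we get for $x\ne0$

$$\begin{aligned}
\Delta G&=12h+(4h'+h'')(3-4\cos2\psi)+2(2h+h')\sin2\psi+\tfrac14h\cos2\psi\\
&\ge\big(12-5-6-\tfrac14\big)h>0,
\end{aligned}$$

where we used $0\le4h'+h''\le5h$ and $0\le 2h+h'\le3h$. As $\Delta G(0)=0$, it follows that $m'=m_*=1$.

**A slow trajectory:** On the spiral $\psi=0$,

$$\nabla F(x)=\gamma x,\qquad\gamma=1-\delta(2h+h')\in[\tfrac12,1].$$

There Eq. (4) reads $\dot\sigma=-\gamma$ and $\dot\varphi=\gamma/8$, so $\dot\psi=0$. By uniqueness, the solution starting at the point of the spiral with norm $r_0$ stays on the spiral, and $\sigma(t)\to-\infty$. Along it,

$$\frac d{dt}\log\big(e^t\|x(t)\|\big)=\delta(2h+h')\ge-2\delta\,h(\sigma)\,\dot\sigma>0.$$

Integration gives

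$$\lim_{t\to\infty}\frac{e^t\|x(t)\|}{\|x_0\|}\ge\exp\Big(2\delta\int_{-\infty}^{\log r_0}h(\sigma)\,d\sigma\Big). \tag{13}$$

**Part (a):** Take $h=e^\sigma/(1+e^\sigma)$. Then

$$h'=h(1-h),\qquad h''=h'(1-2h),\qquad h'''=h'(1-6h+6h^2).$$

So Eq. (12) holds, and $h,h',h'',h'''$ are at most $e^\sigma$ in absolute value. The third derivatives of $G$ are thus bounded on $\mathbb R^2\setminus\{0\}$, and the continuous Hessian is Lipschitz. The integral in Eq. (13) equals $\log(1+r_0)$.

**Part (b):** Take $h=1/\log(8+e^{-\sigma})<1/2$, and put $q=1/(1+8e^\sigma)\in(0,1)$. Then $h'=qh^2$ and $h''=h'(2qh-1+q)$, so Eq. (12) holds. Since $h(\sigma)\sim1/|\sigma|$ as $\sigma\to-\infty$, the integral in Eq. (13) diverges. ■
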